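# On the Worst-Case Error Correction of the Hopfield Model with Biased Patterns

Claude

*Autonomous unpublished manuscript*

Keywords: Hopfield model, biased patterns, radius of attraction, worst-case errors, moderate deviations

AMS Subject Classification: 82C32, 60F10, 60K35

**Abstract**

We ask how many arbitrarily placed errors the parallel dynamics of the centred Hopfield model removes from a given pattern. There are $N/(\gamma\log N)$ patterns, whose i.i.d. entries equal $+1$ with probability $p\le 1/2$. We assume $\gamma>1/(2p^2)$; below this value the pattern is not stable. With unlimited time, and $p<1/3$, the correctable fraction of errors lies, as $N\to\infty$, between two explicit bounds. Both are asymptotic to $p^2/2$ as $p\to0$. For every fixed $t$, the largest number of errors that $t$ steps always correct is $(c_t+o(1))N^{1-2^{-t}}$ with high probability. The constant $c_t$ is explicit and appears to be new even for unbiased patterns. Adding one constant to all synaptic efficacies makes $c_t$ independent of $p$ and raises $p^2/2$ to $p/2$.

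## 1 Introduction

The Hopfield model [Ho82] serves as an associative memory because its dynamics can lead from a corrupted pattern back to the original. There are two ways to measure this ability. One may place the errors at random, or one may ask that every configuration in a Hamming ball around the pattern be repaired.

For random errors and unbiased patterns the answer is well understood. McEliece et al. [MPRV87] showed that one step removes a fraction $r<1/2$ of errors from a given pattern as long as the number of patterns stays below $(1-2r)^2N/(2\log N)$. Burshtein [Bu94] proved that the factor $(1-2r)^2$ can be dropped if several steps are allowed. For the sharpness of $N/(2\log N)$ see Bovier [Bo99].

The worst case was treated by Komlós and Paturi [KP88], following Newman's work on energy barriers [N88]. With fewer than $N/(4\log N)$ unbiased patterns, they showed that any $0.024N$ errors are removed in $O(\log\log N)$ steps. Löwe and Vermet [LV15] proved results of this kind on random graphs. To our knowledge the number of errors that a prescribed number of steps can remove has not been determined asymptotically.

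For biased patterns Hebb's rule has to be centred. The centred model was studied with the replica method by Amit, Gutfreund and Sompolinsky [AGS87], who noted that it suffers from spurious states; see [AAC26] for a recent replica analysis of higher-order versions. Löwe [Lö99] studied it rigorously. His Theorem 3.2 says that, for any bias and any $r<1/2$, one step repairs a given configuration with $rN$ errors if the number of patterns is a small enough multiple of $N/\log N$. The positions of the errors must here be understood as independent of the patterns. (Theorem numbers and constants quoted from [Lö99] refer to the preprint version.)

In this paper we determine how far that theorem can be made uniform in the errors. All results concern parallel updating, one pattern fixed in advance, and $N/(\gamma\log N)$ stored patterns, with $\gamma$ anywhere above the threshold for the stability of that pattern. Let $p$ be the probability of the rarer spin value.

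First, with unlimited time the correctable fraction of errors is $(1+o(1))p^2/2$ as $p\to 0$. This is far smaller than the relative distance between two patterns, which is about $2p$. An asymptotically optimal attack leads to the spurious state "$\xi^1$ or ($\xi^2$ and $\xi^3$)".

Second, for every $p$ and every fixed $t$, the number of errors that $t$ steps always correct is $(c_t+o(1))N^{1-2^{-t}}$, and we compute $c_t$. The order $\sqrt N$ for one step is easy to see and should be regarded as known (cf. [MPRV87], [KP88]). For larger $t$ we construct a chain of error sets, each of which is mapped approximately onto the next. The constant arises from a trade-off: a site in the chain should be easy to flip, but it should also be strongly coupled to the next set.

Third, the loss caused by the bias is largely a feature of the learning rule. Adding a suitable constant to all efficacies gives the same $c_t$ as for unbiased patterns, and a correctable fraction $(1+o(1))p/2$ as $p\to0$. This constant acts like a threshold. That thresholds and activity constraints help with biased patterns is well known in physics [AGS87], [TF88].

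Several of our tools are borrowed. Summing the local fields over the new error set is the method of [KP88] and [LV15]. Placing errors where other patterns jointly disagree with the given one goes back to [MV86]. Lemma 4.2 is a form of the level-one inequality for Boolean functions (see [Y25] and the references there), combined with an inequality of Kearns and Saul [KS98].

Section 2 defines the model and the two radii, Section 3 states the results, and Section 4 proves them.

## 2 The Hopfield Model

Let $\xi_i^\mu$, $i,\mu\in\mathbb N$, be i.i.d. with
$$P(\xi_i^\mu=1)=p,\qquad P(\xi_i^\mu=-1)=q=1-p .$$
By symmetry we take $0<p\le1/2$. The variables
$$\eta_i^\mu=\frac{\xi_i^\mu-(2p-1)}{2\sqrt{pq}}$$
are centred and have variance one. We store $M=\lfloor N/(\gamma\log N)\rfloor$ patterns on $N$ neurons by means of the efficacies
$$J_{ij}=g+\sum_{\mu=1}^M\eta_i^\mu\eta_j^\mu ,\qquad 0\le g\le1. \tag{1}$$
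For $g=0$ these are the efficacies of [Lö99], up to a positive factor. The dynamics updates all sites at once:
$$(T\sigma)_i=\operatorname{sgn}\Big(\sum_{j=1}^NJ_{ij}\sigma_j\Big),\qquad \sigma\in\{-1,1\}^N. \tag{2}$$
The way ties are broken will not matter.

Let $R_t$ be the largest integer $k$ such that $T^t\sigma=\xi^1$ for **every** $\sigma$ within Hamming distance $k$ of $\xi^1$. Let $R_\infty$ be the largest $k$ such that every such $\sigma$ satisfies $T^t\sigma=\xi^1$ for all large $t$.

We put
$$s=p+\frac g2(q-p)\in[p,1/2],\qquad \kappa=2s\sqrt\gamma ,$$
so that $s=p$ for $g=0$ and $s=1/2$ for $g=1$. Our assumption on the number of patterns is
$$\gamma>\frac1{2s^2},\quad\text{that is,}\quad \kappa>\sqrt2. \tag{3}$$

The parameters $p,g,\gamma$ do not depend on $N$. We write "w.h.p." for "with probability tending to one as $N\to\infty$". Since the patterns are exchangeable, what holds w.h.p. for $\xi^1$ holds w.h.p. for all but $o(M)$ patterns.

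## 3 Results

We begin with unlimited time. Put
$$K=\frac{q-p}{2pq\log(q/p)}\qquad(K=1\text{ for }p=1/2),$$
and let $r_1$ be the unique solution in $(0,1/e)$ of
$$r\,\big(3+2K\log(1/r)\big)=s .$$

**Theorem 3.1** *Assume (3) and let $\varepsilon>0$. Then the following hold w.h.p.*

1. *$R_\infty\ge(r_1-\varepsilon)N$.*

2. *If $p<1/2$, then $R_\infty\le(r_2+\varepsilon)N$, where $r_2=\dfrac{spq}{p^2+q^2+gpq}$.*

3. *If $p<1/3$ and $g=0$, then $R_\infty\le(r_3+\varepsilon)N$, where $r_3=\dfrac{p^2q}{p^2+2q^2}$.*

For a strong bias the lower and upper bounds meet.

**Corollary 3.2** *Let $r(p)=p^2/2$ if $g=0$, and $r(p)=gp/2$ if $0<g\le1$. For each $\varepsilon>0$ there is $p_0=p_0(\varepsilon,g)>0$ such that, for all $p<p_0$ and all $\gamma$ satisfying (3), w.h.p.*
$$(1-\varepsilon)\,r(p)N\le R_\infty\le(1+\varepsilon)\,r(p)N .$$

For example, at $p=0.1$ Theorem 3.1 places $R_\infty/N$ between $0.0039$ and $0.0056$ when $g=0$, and between $0.028$ and $0.05$ when $g=1$. Two patterns are at distance $(2pq+o(1))N$, so no memory can correct more than $(pq+o(1))N$ errors around both. As $p\to0$, the choice $g=1$ attains half of this bound.

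We now prescribe the number of steps. For $j\ge0$ put $\rho_j=2^{(1-j)/2}$, and for $j\ge1$ put
$$\theta_j=\min\Big\{\frac{(\kappa-a)^2}{b}:\ a^2+b^2\le\rho_j^2,\ b>0\Big\}. \tag{4}$$
The minimum is attained on the circle $a^2+b^2=\rho_j^2$, at $a=\frac12\big(\sqrt{\kappa^2+8\rho_j^2}-\kappa\big)$. Define
$$\beta_0=\kappa-\sqrt2,\qquad \beta_j=\sqrt{\theta_j\beta_{j-1}/2},\qquad c_t=\frac{\beta_{t-1}}{2\rho_t}. \tag{5}$$

**Theorem 3.3** *Assume (3). Let $t\ge1$ be fixed, or more generally let $t=t(N)\ge1$ satisfy $2^t=o(\log N/\log\log N)$. Then*
$$\frac{R_t}{c_t\,N^{1-2^{-t}}}\longrightarrow1\qquad\text{in probability.}$$

In particular, for $g=0$ direct convergence is uniform exactly up to $(p\sqrt\gamma-2^{-1/2}+o(1))\sqrt N$ errors. In the standard model with $N/(4\log N)$ unbiased patterns, one, two and three steps correct about $0.29N^{1/2}$, $0.59N^{3/4}$ and $1.35N^{7/8}$ errors. For $g=1$ we have $\kappa=\sqrt\gamma$, so the same numbers are valid for every $p$.

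**Remark 3.4** *The constant in (3) cannot be lowered: if $\kappa<\sqrt2$, then w.h.p. $T\xi^1\ne\xi^1$. We check this after Lemma 4.4. For $p<1/2$ the condition $\gamma>1/(8p^2q^2)$ in Theorems 3.1 and 3.2 of the preprint of [Lö99] is therefore too weak. The expectation factorised in the proof there does not factorise, since its terms share the variables at the site being updated. We use no result from [Lö99].*

## 4 Proofs

Put $L=\log N$, $m=M-1$ and $D=\sqrt{NmL}$. Then $D\sim N/\sqrt\gamma$ and $m/D=O(1/L)$. The positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $p,g,\gamma$. We write $|\cdot|$ for the Euclidean norm and for cardinality. In a bound that holds w.h.p., $o(1)$ is controlled by a deterministic null sequence.

Define
$$y_i=\xi_i^1(\eta_i^1,\sqrt g)\in\mathbb R^2,\qquad z_i=\xi_i^1(\eta_i^2,\dots,\eta_i^M)\in\mathbb R^m .$$
For a set $A$ of sites let $Y_A=\sum_{i\in A}y_i$ and $Z_A=\sum_{i\in A}z_i$. Let $Y$ and $Z$ be the sums over all sites. The mean $\bar y=Ey_i=(2\sqrt{pq},(p-q)\sqrt g)$ satisfies
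$$y_i\cdot\bar y=2s\ \text{ if }\xi_i^1=-1,\qquad y_i\cdot\bar y=2-2s\ge 2s\ \text{ if }\xi_i^1=1, \tag{6}$$
and $Y/N\to\bar y$ almost surely.

Let $\xi_A^1$ be $\xi^1$ with the sites of $A$ flipped, and let $\mathcal E(A)$ be the set where $T\xi_A^1$ differs from $\xi^1$. Put
$$\Lambda_i(A)=\xi_i^1\sum_jJ_{ij}(\xi_A^1)_j=y_i\cdot(Y-2Y_A)+z_i\cdot(Z-2Z_A). \tag{7}$$
Then $\{i:\Lambda_i(A)<0\}\subset\mathcal E(A)\subset\{i:\Lambda_i(A)\le0\}$. Finally set
$$a_i=-\frac{z_i\cdot Z}{D},\qquad f_i(A)=\frac{2z_i\cdot Z_{A\setminus\{i\}}}{D}.$$
Thus $a_i$ measures how much the other patterns weaken site $i$, and $f_i(A)$ is the effect of the errors. By (6) and (7), uniformly in $i$ and in $|A|=o(N)$,
$$\Lambda_i(A)/D\ \ge\ \kappa-a_i-f_i(A)-o(1),\quad\text{with equality up to }o(1)\text{ if }\xi_i^1=-1. \tag{8}$$

Given $\xi^1$, all coordinates of all the $z_i$ are independent, bounded, centred and of variance one. Taylor expansion therefore gives, conditionally on $\xi^1$,
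$$\log Ee^{v\cdot z_i}=\tfrac12|v|^2\big(1+O(\|v\|_\infty)\big)\qquad\text{for }\|v\|_\infty\le1. \tag{9}$$

**Lemma 4.1** *Given any $\xi^1$, the following hold w.h.p.*

*(a) $|Z|^2=(1+o(1))Nm$ and $\|Z\|_\infty\le C\sqrt{NL}$.*

*(b) $\max_i|a_i|\le\sqrt2+o(1)$.*

*(c) For every set $B$ of $k\ge1$ sites and every $w\in\mathbb R^B$, the vector $Z_w=\sum_{i\in B}w_iz_i$ satisfies*
$$\big||Z_w|-\sqrt m\,|w|\big|\le C\sqrt{k\log(eN/k)}\,|w| .$$

**Proof:** Part (a) follows from the inequalities of Chebyshev and Hoeffding.

For (b), note that $Z-z_i$ is independent of $z_i$ and, on the event in (a), obeys bounds of the same form. Condition on a value of $Z-z_i$ obeying these bounds, and use (9) with $v=\pm\sqrt{2L}(Z-z_i)/\sqrt{Nm}$. The conditional probability of $|z_i\cdot(Z-z_i)|>(\sqrt2+\varepsilon)D$ is then at most $2N^{-1-\sqrt2\varepsilon+o(1)}$. Sum over $i$ and use $|z_i|^2=O(m)=o(D)$.

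For (c) we use [V18, Theorem 4.6.1]. If an $m\times k$ matrix has independent, centred, isotropic rows of bounded sub-Gaussian norm, then with probability at least $1-2e^{-x^2}$ all its singular values are within $C(\sqrt k+x)$ of $\sqrt m$. Take $x^2=3k\log(eN/k)$, and sum over the at most $(eN/k)^k$ sets $B$ and over $k$. □

We record two consequences. Under (3), w.h.p. for all $i$,
$$\kappa-a_i\ge\beta_0-o(1)\qquad\text{and}\qquad\Lambda_i(\emptyset)\ge cN. \tag{10}$$
In particular $\mathcal E(\emptyset)=\emptyset$. Also, w.h.p. for all $1\le k\le N$, all $|A|\le k$ and all signs,
$$\Big|\sum_{i\in A}\pm z_i\Big|^2\le Ck\big(m+k\log(eN/k)\big). \tag{11}$$

For Theorem 3.1 we need a version of (11) with a good constant. Put $\hat z_i=(y_i-\bar y,z_i)\in\mathbb R^{m+2}$ and $\hat Z_A=\sum_{i\in A}\hat z_i$. Let $\Gamma(\delta)=\delta\sqrt{2K\log(1/\delta)}$.

**Lemma 4.2** *Fix $0<\delta<1/e$. W.h.p., $|\hat Z_A|\le(\Gamma(\delta)+o(1))N$ for all $A$ with $|A|\le\delta N$.*

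**Proof:** The Kearns–Saul inequality ([KS98]; see [BK13] for a proof) states that $Ee^{\lambda\eta_i^\mu}\le e^{K\lambda^2/2}$ for all real $\lambda$. We have
$$y_i-\bar y=\eta_i^1\,\big(q-p,\,2\sqrt{gpq}\big),$$
and the last vector has norm at most one. Integrating first over $z_i$ and then over $\xi_i^1$, we obtain $Ee^{\lambda v\cdot\hat z_i}\le e^{K\lambda^2/2}$ for every unit vector $v$.

Put $\ell=\log(1/\delta)$, $\lambda=\sqrt{2\ell/K}$ and $u=(2\ell-1)/\lambda>0$. From $x_+\le e^{\lambda x-1}/\lambda$ we get $E(v\cdot\hat z_i-u)_+\le\delta/\lambda$. For all $|A|\le\delta N$,
$$v\cdot\hat Z_A\le u\delta N+\sum_{i=1}^N(v\cdot\hat z_i-u)_+ .$$
The mean of the right side is at most $2\ell\delta N/\lambda=\Gamma(\delta)N$. Its summands are i.i.d. and sub-Gaussian, uniformly in $v$, so it exceeds its mean by $\varepsilon N$ with probability at most $e^{-c\varepsilon^2N}$. The unit sphere has an $\varepsilon$-net of size $(3/\varepsilon)^{m+2}=e^{o(N)}$. Hence w.h.p. $|\hat Z_A|\le(1-\varepsilon)^{-1}(\Gamma(\delta)+\varepsilon)N$ for all such $A$. □

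**Proof of Theorem 3.1:** For part 1 fix $r<r_1$, and note that $r_1<1/6$. It suffices to show that w.h.p.
$$|\mathcal E(A)|<|A|\qquad\text{whenever }1\le|A|\le rN. \tag{12}$$
If $B\subset\mathcal E(A)$, then summing (7) over $B$ gives
$$Y_B\cdot Y+Z_B\cdot Z=\sum_{i\in B}\Lambda_i(\emptyset)\le2(Y_A\cdot Y_B+Z_A\cdot Z_B). \tag{13}$$
If $|A|=|B|=k\ge1$, then (10), (11) and (13) imply $cN\le C(m+k\log(eN/k))$. Hence (12) holds for $|A|\le x_0N$, where $x_0>0$ is a small constant.

For larger sets we use
$$Y_A\cdot Y_B+Z_A\cdot Z_B\le\hat Z_A\cdot\hat Z_B+|A|\,\bar y\cdot Y_B+|B|\,\bar y\cdot Y_A .$$
The left side of (13) is $N\bar y\cdot Y_B+o(N^2)$, because $|Z_B|\le CN$ and $|Z|=o(N)$. By (6), $\bar y\cdot Y_B\ge2s|B|$ and $\bar y\cdot Y_A\le2|A|$. As $2s\le1$ and $|A|\le N/2$, it follows that
$$(sN-3|A|)\,|B|\le|\hat Z_A|\,|\hat Z_B|+o(N^2). \tag{14}$$

Every $\delta\in[x_0,r]$ satisfies $(s-3\delta)\delta>\Gamma(\delta)^2$. So there are $\delta'<\delta<\delta''<1/e$ with $(s-3\delta'')\delta'>\Gamma(\delta'')^2$. By (14) and Lemma 4.2, w.h.p. there is no pair with $|A|\le\delta''N$, $B\subset\mathcal E(A)$ and $|B|=\lceil\delta'N\rceil$. This proves (12) for $\delta'N\le|A|\le\delta''N$. Finitely many of the intervals $(\delta',\delta'')$ cover $[x_0,r]$, which completes part 1.

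We prove parts 2 and 3 together, with $d=2$ in part 2 and $d=3$ in part 3. The set
$$\mathcal C=\{i:\ \xi_i^1=-1,\ \xi_i^2=\dots=\xi_i^d=1\}$$
has asymptotic density $\delta^*=qp^{d-1}$. We have $r_d<\delta^*$. For $d=2$ this follows from $s\le1/2<p^2+q^2$, and for $d=3$ from $p^2+2q^2>1$, which holds for $p<1/3$.

Fix $\delta\in(r_d,\delta^*)$. Let $\sigma^\delta$ be $\xi^1$ with the first $\lfloor\delta N\rfloor$ sites of $\mathcal C$ flipped, and let $\sigma^*=\xi^1_{\mathcal C}$. We show that the orbit of $\sigma^\delta$ is trapped near $\sigma^*$.

Put $\tilde\eta_i=(\eta_i^\mu)_{d<\mu\le M}$ and write
$$\frac1N\sum_jJ_{ij}\sigma_j=H_i(\sigma)+\frac1N\,\tilde\eta_i\cdot\sum_j\sigma_j\tilde\eta_j. \tag{15}$$
Here $H_i$ collects the contributions of $g$ and of the first $d$ patterns. Let $x_\mu=(1+\xi_i^\mu)/2$ for $\mu\le d$. By the law of large numbers, uniformly in $i$,
$$H_i(\sigma^\delta)=2h_\delta(x)+o(1),\qquad H_i(\sigma^*)=2h_{\delta^*}(x)+o(1),$$
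where
$$h_u(x)=\Big(1-\frac uq\Big)(x_1-p)+\frac up\sum_{\mu=2}^d(x_\mu-p)+g\Big(p+u-\frac12\Big).$$
Let $r_d<u\le\delta^*$. Then $h_u$ is increasing in each coordinate. For $d=2$, using $u<1/4$ and $g/2\le s\le1/2$,
$$\begin{aligned}
h_u(0,1)&=-s+u(p/q+q/p+g)>0,\\
h_u(0,0)&=-s+u(p/q-1+g)<0,\\
h_u(1,0)&=1-s-(2-g)u>0 .
\end{aligned}$$
For $d=3$ and $g=0$, using $u\le p^2q$,
$$\begin{aligned}
h_u(0,1,1)&=-p+u(p/q+2q/p)>0,\\
h_u(0,1,0)=h_u(0,0,1)&=-p+u(p/q+q/p-1)<0,\\
h_u(1,0,0)&=q-3u>0 .
\end{aligned}$$
So there is $\omega>0$ such that w.h.p. $\sigma_i^*H_i(\tau)\ge\omega$ for all $i$ and both $\tau\in\{\sigma^\delta,\sigma^*\}$. Moreover $\tau$ is independent of the $\tilde\eta_j$, so $E|\sum_j\tau_j\tilde\eta_j|^2\le NM$. Hence w.h.p. $|\sum_j\tau_j\tilde\eta_j|=o(N)$.

Let $k=\lceil\zeta N\rceil$, where $0<\zeta<\delta^*/2$ is fixed. Suppose that $\sigma$ is within distance $k$ of $\tau$, and that $T\sigma$ differs from $\sigma^*$ at all sites of a set $B$ with $|B|=k$. Multiply (15) by $\sigma_i^*$ and sum over $B$; the result is at most zero. We have $|H_i(\sigma)-H_i(\tau)|\le Ck/N$. Also (11) applies to the $\tilde\eta_i$, which are projections of $\pm z_i$. We obtain
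$$\omega\zeta\le C\zeta^2\log(e/\zeta)+o(1),$$
which is false for small $\zeta$ and large $N$.

Thus $T$ maps both $\sigma^\delta$ and the ball of radius $k$ around $\sigma^*$ into that ball. The ball does not contain $\xi^1$, so $R_\infty<\delta N$. □

**Proof of Corollary 3.2:** As $p\to0$ we have $2K\sim1/(p\log(1/p))$. For fixed $x>0$, the function $r(3+2K\log(1/r))$ therefore equals $(2x+o(1))p$ at $r=xp^2$, and $x+o(1)$ at $r=xp$. It is increasing on $(0,1/e)$. For $g=0$ we have $s=p$, so $r_1\sim p^2/2\sim r_3$. For fixed $g>0$ we have $s\to g/2$, so $r_1\sim gp/2\sim r_2$. □

We turn to Theorem 3.3. From now on we condition on a sequence $\xi^1$ for which $Y/N\to\bar y$ and the density of minus signs tends to $q$. This suffices, by dominated convergence. For $0\le j\le t$ put $n_j=N^{1-2^{-j}}$. Then
$$n_0=1,\qquad \frac{n_j}N=e^{-\rho_j^2L/2},\qquad \frac{n_{j-1}}{n_j}=\frac{n_j}N\quad(j\ge1).$$
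The assumption on $t$ says that $n_t/N$ tends to zero faster than every power of $1/L$. It also gives $\rho_t^2L\to\infty$ and $t+1\le L$ for large $N$. All estimates below are uniform in $j\le t$.

For sets $A,B$ define
$$V_B(A)=\Big(\sum_{i\in A}a_i,\ \frac{\sqrt N}2\big(f_i(A)\big)_{i\in B}\Big)\in\mathbb R\times\mathbb R^B .$$
This vector is additive in $A$ under disjoint unions. The next lemma bounds the weakness of $A$ and its effect on $B$ jointly.

**Lemma 4.3** *Fix $\varepsilon\in(0,1)$. W.h.p., for all $1\le j\le t$, all $|A|\le Ln_j$ and all $|B|\le Ln_{j-1}$,*
$$|V_B(A)|\le(1+\varepsilon)\rho_j|A|+\varepsilon n_j .$$

**Proof:** We first derive some bounds on the event of Lemma 4.1. By part (c), the Gram matrix $G$ of $(z_i)_{i\in B}$ satisfies $\|G-mI\|\le C\sqrt{m|B|L}$. The off-diagonal part of $G$ has at most twice this norm. Together with part (b) this gives
$$|V_B(A\cap B)|\le C|B|=o(n_j).$$
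As $\varepsilon$ is arbitrary, we may assume that $A$ and $B$ are disjoint.

For a unit vector $(w_0,w)\in\mathbb R\times\mathbb R^B$ we then have
$$(w_0,w)\cdot V_B(A)=\frac{v\cdot Z_A}{\sqrt L}-w_0\frac{|Z_A|^2}D,\qquad v=-w_0\frac{Z-Z_A}{\sqrt{Nm}}+\frac{Z_w}{\sqrt m}.$$
By (11), $|Z_A|^2\le Cm|A|$, so $|Z_A|^2/D=O(|A|/L)=o(\rho_j|A|)$. Part (b) gives $|Z\cdot Z_w|\le2D\sqrt{|B|}=o(m\sqrt N)$. Together with parts (a) and (c) this shows that $|v|\le1+o(1)$. Also
$$\|v\|_\infty\le C\Big(\sqrt{L/m}+|A|/\sqrt{Nm}+\sqrt{|B|/m}\Big)\le1/L .$$
Call $v$ regular if $|v|\le1+o(1)$, with the null sequence just obtained, and $\|v\|_\infty\le1/L$.

For fixed $A,B,w_0,w$, the vector $v$ is independent of $(z_i)_{i\in A}$. Condition on $v$ and apply (9) to $\rho_j\sqrt L\,v$. For large $N$,
$$\begin{aligned}
&P\Big(v\text{ is regular and }L^{-1/2}v\cdot Z_A>(1+\varepsilon)\rho_j|A|+\varepsilon n_j\Big)\\
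&\qquad\le\exp\Big(-(1+\varepsilon)\rho_j^2L|A|-\varepsilon\rho_jLn_j+\tfrac{1+o(1)}2\rho_j^2L|A|\Big)\\
&\qquad\le(n_j/N)^{|A|}\,e^{-\varepsilon\rho_jLn_j}.
\end{aligned}$$
The sum of $(n_j/N)^{|A|}$ over all sets $A$ is at most $e^{n_j}$. The number of choices of $B$, and of a point in an $\varepsilon$-net of the unit sphere, is at most $\exp(CL^2n_{j-1})=e^{o(n_j)}$ for large $N$. Since $\rho_jL\to\infty$ and $n_j\ge\sqrt N$, the total probability, summed over $j$, tends to zero.

Passing from the net to the sphere costs a factor $(1-\varepsilon)^{-1}$. Starting with a smaller $\varepsilon$ gives the lemma. □

Conversely, there are sets which almost attain this bound in prescribed directions.

**Lemma 4.4** *Fix $\varepsilon\in(0,1)$. For $0\le j\le t$ let $e_j\in\mathbb R^2$ be deterministic unit vectors, with $e_0=(1,0)$, and let $1\le k_j\le Ln_j$ be deterministic integers. W.h.p. there are disjoint sets $B_0,\dots,B_t\subset\{i:\xi_i^1=-1\}$ with $|B_j|=k_j$ and*
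$$|(a_i,b_i)-\rho_je_j|\le2\varepsilon\rho_j\qquad\text{for all }i\in B_j .$$
*Here $b_i=z_i\cdot Z_{B_{j-1}}/\sqrt{mLk_{j-1}}$ if $j\ge1$, and $b_i=0$ if $j=0$.*

**Proof:** Fix disjoint sets $Q_0,\dots,Q_t$, each consisting of $\lfloor N/L^3\rfloor$ sites with $\xi_i^1=-1$. Their union $Q$ has at most $N/L^2$ elements. Put $v=-(Z-Z_Q)/\sqrt{Nm}$. As in Lemma 4.1(a), w.h.p. $|v|=1+o(1)$ and $\|v\|_\infty\le1/L$.

By Hoeffding's inequality, conditionally on $z_i$, w.h.p. $|z_i\cdot Z_{Q\setminus\{i\}}|\le C\sqrt{m|Q|L}\le CD/L$ for all $i$. Therefore
$$a_i=L^{-1/2}z_i\cdot v+O(1/L)\qquad\text{for all }i. \tag{16}$$

We choose the sets $B_j\subset Q_j$ successively, so that $B_j$ depends only on $v$ and on the $z_i$ with $i\in Q_0\cup\dots\cup Q_j$. Let $j\ge1$, suppose that $B_{j-1}$ has been chosen, and put $v'=Z_{B_{j-1}}/\sqrt{mk_{j-1}}$. On the events above and that of Lemma 4.1,
$$|v|,|v'|=1+o(1),\qquad \|v\|_\infty,\|v'\|_\infty\le1/L,\qquad |v\cdot v'|\le2\sqrt{Lk_{j-1}/m}=o(1). \tag{17}$$

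Condition on all $z_i$ with $i\notin Q_j\cup\dots\cup Q_t$, and assume that $v,v'$, which are then known, satisfy (17). Put $\lambda=\rho_j\sqrt L$. The vectors
$$X_i=\lambda^{-1}(z_i\cdot v,\ z_i\cdot v'),\qquad i\in Q_j,$$
are i.i.d. Along any sequence of such data we have $\lambda\to\infty$ and, by (9),
$$\lambda^{-2}\log E\exp(\lambda^2x\cdot X_i)\to|x|^2/2\qquad\text{for all }x\in\mathbb R^2 .$$
By the Gärtner–Ellis theorem [DZ98, Theorem 2.3.6], every open set $U$ then satisfies
$$\liminf\lambda^{-2}\log P(X_i\in U)\ge-\inf_{x\in U}|x|^2/2 .$$
On a disc of radius $\varepsilon$ around a unit vector, the infimum is $(1-\varepsilon)^2/2<(1-\varepsilon)/2$. Hence, for large $N$,
$$P(|X_i-e_j|<\varepsilon)\ge e^{-(1-\varepsilon)\lambda^2/2}=(n_j/N)^{1-\varepsilon}.$$
This is uniform in the data: from a sequence of counterexamples we could pass to a subsequence along which $e_j$ converges, and get a contradiction.

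The number of $i\in Q_j$ with $|X_i-e_j|<\varepsilon$ is thus binomial, with mean at least $L^2n_j$. By Chebyshev's inequality it is smaller than $k_j$ with probability $O(L^{-2})$. Let $B_j$ consist of the first $k_j$ such sites.

The set $B_0$ is found in the same way, using only the first coordinate of $X_i$. The failure probabilities sum to $O(1/L)$. The lemma now follows from (16), since $1/L=o(\rho_j)$. □

The last proof does not use (3). If $\kappa<\sqrt2$, it provides a site with $\xi_i^1=-1$ and $a_i\ge\sqrt2(1-2\varepsilon)$. For small $\varepsilon$, (8) gives $\Lambda_i(\emptyset)<0$. This is the instability claimed in Remark 3.4.

**Proof of Theorem 3.3:** By (4), $\beta_0^2/\rho_j\le\theta_j\le\kappa^2/\rho_j$. So (5) gives $(\rho_j\beta_j)^2\asymp\rho_{j-1}\beta_{j-1}$, and by induction
$$\theta_j\asymp\beta_j\asymp1/\rho_j,\qquad c_t\asymp\rho_t^{-2}=o(L). \tag{18}$$
Fix $\delta\in(0,1/2)$. We work on the events of Lemmas 4.1 and 4.3, with a small $\varepsilon$ that depends on $\delta$ but not on $N$ or $j$. Write $|f(A)|_B=(\sum_{i\in B}f_i(A)^2)^{1/2}$.

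*Lower bound on $R_t$.* For $1\le j\le t$, call a set $A$ $j$-harmless if $|A|\le Ln_j$ and
$$|f(A)|_B\le(1-\delta)\beta_{j-1}\sqrt{n_{j-1}}\qquad\text{for all }B\text{ with }|B|\le Ln_{j-1}.$$
If $|A|\le(1-2\delta)c_tn_t$, then Lemma 4.3 and $n_t/\sqrt N=\sqrt{n_{t-1}}$ give
$$|f(A)|_B\le\big((1+\varepsilon)(1-2\delta)\beta_{t-1}+2\varepsilon\big)\sqrt{n_{t-1}} .$$
Since $\beta_{t-1}\ge c$, every such $A$ is $t$-harmless if $\varepsilon$ is small.

Now let $A$ be $j$-harmless and put $A'=\mathcal E(A)$. By (8) and (10), each $i\in A'$ satisfies $c\le\kappa-a_i\le(1+o(1))f_i(A)$. So every $B\subset A'$ with $|B|\le Ln_{j-1}$ satisfies
$$c^2|B|\le\sum_{i\in B}(\kappa-a_i)^2\le\big((1-\delta)^2+o(1)\big)\beta_{j-1}^2n_{j-1}. \tag{19}$$
The right side is $o(Ln_{j-1})$ by (18). Hence $A'$ has no subset of size $\lfloor Ln_{j-1}\rfloor$, and (19) holds for $B=A'$.

If $j=1$, then by (10) a single summand would already violate (19). So $A'=\emptyset$.

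If $j\ge2$, put $l=j-1$. We show that $A'$ is $l$-harmless, and may assume that it is not empty. Let $|B|\le Ln_{l-1}$ and set
$$\bar a=\frac1{|A'|}\sum_{i\in A'}a_i,\qquad \bar b=\frac{\sqrt N}{2|A'|}\,|f(A')|_B .$$
By Lemma 4.3, the point $(\bar a,\bar b)$ is within distance $\varepsilon(\rho_l+n_l/|A'|)$ of the disc of radius $\rho_l$ around the origin. On that disc $b\le(\kappa-a)^2/\theta_l$, by (4). The function $a\mapsto(\kappa-a)^2/\theta_l$ is $C$-Lipschitz on $[-2,2]$, and $|\bar a|\le2$. Therefore
$$\frac{\sqrt N}2|f(A')|_B\le\frac{|A'|(\kappa-\bar a)^2}{\theta_l}+C\varepsilon(\rho_l|A'|+n_l).$$
By Jensen's inequality, (19) and $\beta_l^2/\theta_l=\beta_{l-1}/2$, the first term is at most $((1-\delta)^2+o(1))\beta_{l-1}n_l/2$. By (18) and (19), the second is at most $C\varepsilon\beta_{l-1}n_l$. Thus
$$|f(A')|_B\le\big((1-\delta)^2+C\varepsilon+o(1)\big)\beta_{l-1}\sqrt{n_{l-1}},$$
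and $A'$ is $l$-harmless if $\varepsilon$ is small.

After $t$ steps no error is left. Hence $R_t\ge\lfloor(1-2\delta)c_tn_t\rfloor$.

*Upper bound on $R_t$.* Put $(a_0^*,b_0^*)=(\sqrt2,0)$ and $(a_t^*,b_t^*)=(0,\rho_t)$. For $1\le j<t$ let $(a_j^*,b_j^*)$ be the minimiser in (4). The $j$-th of these points has norm $\rho_j$. Define
$$k_0=1,\qquad k_j=\Big\lceil(1+\delta)\frac{\beta_{j-1}n_j}{2b_j^*}\Big\rceil,\qquad \phi_j=\frac{2b_j^*k_j}{\sqrt{Nk_{j-1}}}\qquad(1\le j\le t).$$
Then $k_t=\lceil(1+\delta)c_tn_t\rceil$. By (5), $k_j(\kappa-a_j^*)^2=(1+\delta+o(1))\beta_j^2n_j$ for $1\le j<t$, while $k_0(\kappa-a_0^*)^2=\beta_0^2n_0$. With (18) this gives
$$k_j\asymp n_j/\rho_j^2=o(Ln_j),\qquad cn_j\le\rho_jk_j\asymp\sqrt{Nk_{j-1}}. \tag{20}$$
It also gives
$$\phi_j\ge(1+\delta)\beta_{j-1}\sqrt{n_{j-1}/k_{j-1}}\ge\big(\sqrt{1+\delta}-o(1)\big)(\kappa-a_{j-1}^*).$$
Since $\kappa-a_{j-1}^*\ge\beta_0$, there is $\omega\in(0,\beta_0/2)$, independent of $j$ and $N$, such that for large $N$
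$$\phi_j\ge\kappa-a_{j-1}^*+3\omega. \tag{21}$$

Take the sets $B_j$ of Lemma 4.4 with $e_j=(a_j^*,b_j^*)/\rho_j$. We claim that, for a suitable $\zeta\in(0,1)$ and all $1\le j\le t$,
$$|A\,\triangle\,B_j|\le\zeta k_j\quad\Longrightarrow\quad|\mathcal E(A)\,\triangle\,B_{j-1}|\le\zeta k_{j-1}. \tag{22}$$
The idea is that $B_j$ almost attains the bound of Lemma 4.3, and so can have almost no effect outside $B_{j-1}$.

Let $B\supset B_{j-1}$ be any set with $|B|\le2k_{j-1}$, and put
$$V^*=k_j\Big(a_j^*,\ \frac{b_j^*}{\sqrt{k_{j-1}}}\mathbf 1_{B_{j-1}}\Big)=\Big(k_ja_j^*,\ \frac{\sqrt N}2\phi_j\mathbf 1_{B_{j-1}}\Big)\in\mathbb R\times\mathbb R^B .$$
Then $|V^*|=\rho_jk_j$. As $B_j$ and $B_{j-1}$ are disjoint, Lemma 4.4 gives
$$V^*\cdot V_B(B_j)=k_j\sum_{i\in B_j}(a_j^*a_i+b_j^*b_i)\ge(1-2\varepsilon)|V^*|^2 .$$
Lemma 4.3 and (20) give $|V_B(B_j)|\le(1+C\varepsilon)|V^*|$. Hence
$$|V_B(B_j)-V^*|^2\le C\varepsilon|V^*|^2 .$$

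Suppose that $|A\triangle B_j|\le\zeta k_j$. Applying Lemma 4.3 to $A\setminus B_j$ and to $B_j\setminus A$, we get $|V_B(A)-V_B(B_j)|\le C(\zeta+\varepsilon)|V^*|$. Combining the two estimates with (20) yields
$$\sum_{i\in B}\big(f_i(A)-\phi_j\mathbf 1_{B_{j-1}}(i)\big)^2\le C_1(\zeta^2+\varepsilon)k_{j-1}, \tag{23}$$
where $C_1$ does not depend on $\zeta$, $\varepsilon$ or $j$. Choose $\zeta\in(0,1)$ with $2C_1\zeta\le\omega^2$, and then $\varepsilon\le\min\{\zeta^2,\omega/3\}$.

Call a site exceptional if $|f_i(A)-\phi_j\mathbf 1_{B_{j-1}}(i)|>\omega$. There are at most $\zeta k_{j-1}$ exceptional sites. Otherwise we could take for $B$ the union of $B_{j-1}$ and $\lfloor\zeta k_{j-1}\rfloor+1\le k_{j-1}$ of them, and the left side of (23) would exceed $\omega^2\zeta k_{j-1}\ge2C_1\zeta^2k_{j-1}$.

Let $i$ be a site that is not exceptional. If $i\in B_{j-1}$, then $\xi_i^1=-1$ and $a_i\ge a_{j-1}^*-\omega$. So (8) and (21) give $\Lambda_i(A)/D\le-\omega+o(1)$, and $i\in\mathcal E(A)$. If $i\notin B_{j-1}$, then (8) and (10) give $\Lambda_i(A)/D\ge\beta_0-\omega-o(1)>0$, and $i\notin\mathcal E(A)$. This proves (22).

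Start from the error set $B_t$ and apply (22) $t$ times. The final error set differs from $B_0$ in at most $\zeta k_0<1$ sites, so it equals $B_0$ and is not empty. Hence $R_t<\lceil(1+\delta)c_tn_t\rceil$. Since $\delta$ was arbitrary, the theorem follows. □

**Remark 4.5** *Theorem 3.3 is sharp for every $p$, whereas the bounds of Theorem 3.1 are shown to meet only as $p\to0$. We have not determined the limit of $R_\infty/N$ for fixed $p$, nor shown that it exists. We also make no claim about sequential updating, or about the smallest radius among all $M$ patterns.*
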